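# Nonparametric Online Fitting on a Sliding Window: Balancing Path Length, Smoothness and Model Parsimony

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic regret bounds for kernel learning can be stated in terms of the path length of the minimizers of a loss on the last $H$ samples. Without regularization these minimizers are not unique, and the shortest path through them is known only in hindsight. We ask how much longer the path must be when the minimizers are chosen online.

For Matérn kernels of smoothness $\nu$ on $[0,1]^p$, we show that the optimal ratio over $T$ rounds is $\Theta(T^{p/(2p+2r)})$, where $r=\max\{\nu-H+1,0\}$. Each sample added to the window thus costs exactly one derivative, until the ratio reaches $\sqrt T$. Existing bounds for convex body chasing give nothing below $\sqrt T$ for this problem.

We also determine how the ratio depends on the model order, characterize the kernels for which it is $o(\sqrt T)$, and show that the window has no effect on the exponent when inexact fits are allowed and charged their dynamic regret.

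## I. Introduction

A common response to drifting data is to refit a model to the most recent samples. For example, a vehicle may keep a terrain map that agrees with its last few measurements. In a reproducing kernel Hilbert space (RKHS), infinitely many functions fit those measurements equally well. The choice among them matters, since a map that changes needlessly disturbs every decision built on it. The usual choices are a fit of small norm, as in sliding-window kernel least squares [2], and the fit nearest to the previous one, as in affine projection methods [3]. Both can travel a long way even when a single function explains all the data.

**Path length.** Bedi, Koppel, Rajawat and Sadler [1] study online kernel learning with a loss summed over a window of $H$ samples. They bound dynamic regret through the path length $W_T$ of the window minimizers, and balance it against the *model order*, the number of kernel terms in the learned function. Their analysis uses a Tikhonov penalty, and they remark that without strong convexity the minimizers form sets. The smallest possible value of $W_T$ is then the length of the shortest path through these sets, and that path depends on future data. This leads to our question:

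*How short a path of window minimizers can be chosen online, and what model order does it require?*

### A. Related Work and Contributions

Following a sequence of convex sets with little movement is the convex body chasing problem of Friedman and Linial [4]. In $\mathbb R^d$, Steiner point methods achieve the ratio $O(\min\{d,\sqrt{d\log T}\})$ [5], [6], building on [7]. A linear lower bound was recently given in [8], and an $O(\sqrt d)$ bound for nested sets in [9]. Dimension-free bounds are known for well-conditioned costs and for sets of small dimension [10]. Our sets have small *codimension*, are not nested, and involve up to $T$ independent directions. For them, these results do not improve on the ratio $\sqrt T$ of successive projections. See Table I.

Dynamic regret in an RKHS is studied in [1], [11], without a charge for the learner's movement. Movement budgets in Euclidean space are considered in [12]. We know of no earlier result relating the competitive ratio to kernel smoothness or window length.

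| Reference | Sets to be followed | Ratio |
|---|---|---|
| [5], [6] | Convex, in $\mathbb R^d$ | $O(\min\{d,\sqrt{d\log T}\})$ |
| [9] | Nested, in $\mathbb R^d$ | $O(\sqrt d)$ |
| [10] | Convex, of dimension $d_0$ | $O(\min\{d_0,\sqrt{d_0\log T}\})$ |
| Projection (Sec. II) | Convex, in Hilbert space | $O(\sqrt T)$ |
| **This work** | Windows, Matérn kernel | $\Theta(T^{p/(2p+2r)})$ |
| **This work** | The same, model order $M$ | $\Theta(T^{p/(2p+2r)}+TM^{-1/2-r/p})$ |
| **This work** | Windows, Gaussian kernel | $O((\log T)^{(p+1)/2})$ |

*Table I. Competitive ratios. The bound involving $M$ holds under the conditions of Theorem 3.*

**Contributions.** We bound the ratio for an arbitrary kernel through a Kolmogorov width (Theorem 1). For Matérn kernels we find its exact order, with no logarithmic gap (Theorem 2), and its dependence on the model order (Theorem 3). We then treat learners that may fit inexactly (Theorem 4).

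The algorithm starts from Sellke's functional Steiner point [6] and the concentration argument of [6], [7]. We add a quadratic regularizer; Martínez-Rubio and Guzmán [13] also average regularized minimizers, for nested sets. The new step is to control movement along every subsequence of times and at every spatial scale. Each scale can then be updated at its own pace. Our compression step is a Lasso, and its sparsity is counted by the standard argument found in [14]. The window enters the upper bound through Kergin interpolation [15], [16].

## II. Non-Stationary Fitting

**Windowed losses.** Let $\mathcal H$ be an infinite-dimensional RKHS on $\mathcal X=[0,1]^p$, with kernel $\kappa$ and norm $\|\cdot\|$. At time $t$, an input $x_t$ and a convex loss $\ell_t:\mathbb R\to\mathbb R$ arrive. Define
$$L_t(f)=\sum_{\tau=\max\{1,t-H+1\}}^{t}\ell_\tau(f(x_\tau)),\qquad K_t=\operatorname*{argmin}_{f\in\mathcal H}L_t(f).$$
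Let $S_t$ be the set of inputs in this window. We write $\mathcal H_S=\operatorname{span}\{\kappa(x,\cdot):x\in S\}$, $\Pi_S$ for the orthogonal projection onto $\mathcal H_S$, and $\mathcal P_K$ for the projection onto a closed convex set $K$.

Membership in $K_t$ depends only on values on $S_t$. Hence
$$\mathcal P_{K_t}g-g\in\mathcal H_{S_t},\qquad \operatorname{dist}(g,K_t)\le\|\Pi_{S_t}(g-u)\|\quad\text{for all }u\in K_t. \tag{1}$$

**Performance metrics.** The shortest path of minimizers has length
$$W_T=\min\Big\{\sum_{t=1}^T\|f_t^\star-f_{t-1}^\star\|:\ f_0^\star=0,\ f_t^\star\in K_t\Big\}.$$
An *online fit* knows $T$, starts at $f_0=0$, and deterministically chooses $f_t\in K_t$ from the first $t$ observations. Its length is $P_T=\sum_t\|f_t-f_{t-1}\|$. Let $R(T,H)$ be the infimum of those $\rho$ for which some online fit guarantees $P_T\le\rho W_T$ on all data. Randomization does not lower this value, since a random fit can be replaced by its mean.

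A function has model order at most $M$ if it lies in $\mathcal H_S$ for some $S\subset\mathcal X$ with $|S|\le M$. We write $R(T,H,M)$ for the optimal ratio when every $f_t$ has this property.

**Two baselines.** Let $H=1$, and alternate between two inputs with linearly independent kernel sections, using the loss $(z-1)^2$. The fit of least norm jumps between two fixed functions, although one function fits both inputs. Its ratio is therefore of order $T$.

Successive projection, $f_t=\mathcal P_{K_t}f_{t-1}$, does better. Let $w_t$ be the steps of a shortest path, $\sigma_t$ their partial sums, and $a_t=\|f_t-f_t^\star\|$. The projection inequality gives $\|f_t-f_{t-1}\|^2+a_t^2\le(a_{t-1}+w_t)^2$. Thus $a_t\le\sigma_t$, and
$$\sum_t\|f_t-f_{t-1}\|^2\le\sum_t\big(a_{t-1}^2-a_t^2+\sigma_t^2-\sigma_{t-1}^2\big)\le W_T^2. \tag{2}$$
In particular, $R(T,H)\le\sqrt T$.

Smoothness does not help this rule. Take $H=1$ and alternate between two nearby inputs whose sections meet at angle $\vartheta=T^{-1/2}$. Label them by a unit function in their span that is orthogonal to the first section. Then $W_T\le1$, while $P_T=\sum_{i=0}^{T-2}\sin\vartheta\cos^i\vartheta\asymp\sqrt T$.

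## III. Algorithm Definition

**Reduction to unit scale.** It suffices to design a procedure for data with $W_t\le1$. On general data, output $0$ while $W_t=0$. Afterwards, set $D_t=2^{\lceil\log_2W_t\rceil}$, run the procedure on $K_1/D_t,\dots,K_t/D_t$, and multiply its last output by $D_t$.

Suppose the procedure has length at most $\rho$ at unit scale. The rounds with $D_t=D$ then contribute at most $2\rho D$, including travel from and back to the origin. The distinct values of $D_t$ sum to at most $4W_T$, so the total length is at most $8\rho W_T$. We apply this reduction to every procedure below.

**Regularized Steiner point.** Define the work function by
$$\omega_0(f)=\|f\|,\qquad\omega_t(f)=\min_{g\in K_t}\{\omega_{t-1}(g)+\|f-g\|\}.$$
Let $E_0,\dots,E_J$ be orthogonal subspaces of finite dimensions $m_j\ge2$, with projections $Q_j$. Choose $\alpha_j>0$ with $\sum_j\alpha_j^2\le1$. Let $v=\sum_j\alpha_jb_j$, where the $b_j$ are independent and uniform in the unit balls of the $E_j$. Set
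$$y_t(v)=\operatorname*{argmin}_{f\in\mathcal H}\Big\{4\omega_t(f)+\tfrac12\|f\|^2-\langle v,f\rangle\Big\},\qquad u_t=\mathbb E\,y_t(v). \tag{3}$$

**Lazy updates.** The *$\delta$-lazy copy* of a sequence $(a_t)$ with $a_0=0$ starts at $z_0=0$. It sets $z_t=a_t$ if $\|a_t-z_{t-1}\|>\delta$, and $z_t=z_{t-1}$ otherwise.

**Spatial scales.** Suppose now that $\mathcal H$ is a Sobolev space of order $s=\nu+p/2$, and put $q=\lfloor s\rfloor+2$. A dyadic cube $\Omega\subset\mathcal X$ of level $j$ has side $h_\Omega=2^{-j}$. Its *nodes* form the uniform grid with $q+1$ points per side, including the corners. Let $\pi_\Omega f$ be the polynomial of degree at most $q$ in each variable that interpolates $f$ at these nodes.

Let $G_j$ be the set of all nodes of level $j$. These sets are nested. We take
$$E_0=\mathcal H_{G_0},\qquad E_j=\mathcal H_{G_j}\ominus\mathcal H_{G_{j-1}}\quad(1\le j\le J),\qquad Q_{J+1}=\mathrm{Id}-\Pi_{G_J}.$$
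Then $m_j\ge2$ and $m_j\asymp2^{jp}$. With $n=2^{Jp}$, the parameters are
$$\alpha_j=\frac1{2+J-j}\quad(j\le J),\qquad\delta_j=n^{-1/2}2^{-(\nu+1)(J-j)}\quad(j\le J+1).$$

**Model order control.** Choose $J'\ge J$ such that $2^{-(J'-J)(\nu-l)}\le n^{-1/2}$ for every integer $0\le l<\nu$. Let $\mathcal C$ be the set of $e\in\mathcal H$ that vanish on $G_J$ and satisfy
$$h_\Omega^{-\nu}\,|e(x)-\pi_\Omega e(x)|\le n^{-1/2} \tag{4}$$
for every cube $\Omega$ of level $J,\dots,J'-1$ and every node $x$ of a child of $\Omega$. We compress a function by subtracting its projection onto $\mathcal C$. This map is nonexpansive and fixes $0$, so compression never lengthens a path.

> **Algorithm 1: Lazy multiscale fitting (unit scale)**
>
> For $t=1,\dots,T$:
> 1. Observe $(x_t,\ell_t)$ and compute $u_t$ by (3).
> 2. For $j=0,\dots,J+1$, update the $\delta_j$-lazy copy $z_t^j$ of $Q_ju_t$. Set $g_t=\sum_jz_t^j$.
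> 3. Compress: $\hat g_t=g_t-\mathcal P_{\mathcal C}g_t$.
> 4. Output $f_t=\mathcal P_{K_t}\hat g_t$.

## IV. Balancing Path Length and Model Parsimony

The first assumption is in force throughout. The second is invoked where needed.

**Assumption 1.** Each $\ell_t$ is convex and each $K_t$ is nonempty.

**Assumption 2.** Up to equivalence of norms, $\mathcal H$ is the $L^2$ Sobolev space $\mathcal W^s(\mathcal X)$, where $s=\nu+p/2$ and $\nu>0$.

Assumption 2 holds for the Matérn kernel, whose Fourier transform is proportional to $(a^2+|\xi|^2)^{-s}$ [17]. We put
$$k=H-1,\qquad r=\max\{\nu-k,0\}.$$
Positive constants $c,C$, and those implicit in $\asymp$, may depend on $\kappa$, $p$ and $H$. They never depend on $T$, $M$, $n$ or the data. Let $\mathbf e$ be the first coordinate vector, and let $\Delta_hf(x)=f(x+h\mathbf e)-f(x)$.

The following three lemmas are proved in the appendices.

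**Lemma 1.** *Suppose $W_T\le1$. Then $u_0=0$, and $u_t\in K_t$ and $\|u_t\|\le2$ for $1\le t\le T$. For all $0=t_0<\dots<t_N\le T$ and $j\le J$,*
$$\sum_{i=1}^N\|u_{t_i}-u_{t_{i-1}}\|^2\le16, \tag{5}$$
$$\sum_{i=1}^N\|Q_j(u_{t_i}-u_{t_{i-1}})\|\le\frac{12}{\alpha_j}\sqrt{m_j\log(1+N/m_j)}. \tag{6}$$

By (5), a $\delta$-lazy copy of any orthogonal projection of $(u_t)$ makes at most $16/\delta^2$ jumps and has length at most $16/\delta$.

**Lemma 2.** *Under Assumption 2, the following hold for $f\in\mathcal H$ and $0<h\le1$.*

*(a) If $|\beta|<\nu$, then $\sup_\Omega|\partial^\beta(f-\pi_\Omega f)|\le Ch_\Omega^{\nu-|\beta|}\|f\|$.*

*(b) Summing over all dyadic cubes, $\sum_\Omega h_\Omega^{-2\nu}\sup_\Omega|f-\pi_\Omega f|^2\le C\|f\|^2$.*

*(c) If $k<\nu$ and $|S|\le H$, then $\|\Pi_Sf\|\le C\|f\|_{C^k(\mathcal X)}$.*

*(d) For a fixed integer $l\ge0$ with $l\ne\nu$, we have $|\Delta_h^lf(x)|\le Ch^{\min\{l,\nu\}}\|f\|$ whenever the points involved lie in $\mathcal X$.*

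*(e) Fix $\sigma\ge0$ and a nonzero $\psi\in C_c^\infty(\mathbb R^p)$. A signed sum of $N$ translates of $\psi(\cdot/h)$ with disjoint supports has $\mathcal W^\sigma(\mathbb R^p)$ norm $\asymp\sqrt N\,h^{p/2-\sigma}$, with constants depending on $\psi$ and $\sigma$.*

Part (c) requires no separation between the inputs. However they cluster, $H$ samples detect at most $H-1$ derivatives.

**Lemma 3.** *Under Assumption 2, the compressed iterates $\hat g_t$ have model order at most $Cn$ and total length at most $C\sqrt n\,W_T$. Moreover, there are $u_t\in K_t$ with*
$$\|\hat g_t-u_t\|_{C^l(\mathcal X)}\le Cn^{-(s-l)/p}\,W_T\qquad\text{for every integer }0\le l<\nu. \tag{7}$$

Rounding down to a power of $2^p$ changes only constants, so we use Lemma 3 for every real $n\ge1$.

We begin with arbitrary kernels. The relevant quantity is the Kolmogorov width of the directions that one window can constrain:
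$$d_n=\inf_{\dim V\le n}\ \sup\{\operatorname{dist}(\phi,V):\ \phi\in\mathcal H_S,\ |S|\le H,\ \|\phi\|=1\}.$$

**Theorem 1.** *For every kernel and $T\ge H$,*
$$d_T\sqrt{\lfloor T/H\rfloor}\ \le\ R(T,H)\ \le\ 144\inf_{n\ge2}\Big(\sqrt{n\log(1+T)}+\sqrt{Td_n}\Big).$$
*Hence $R(T,H)=o(\sqrt T)$ if $d_n\to0$, and $R(T,H)\asymp\sqrt T$ otherwise.*

*Proof.* For the upper bound, take $d>d_n$ and an $n$-dimensional space $V$ for which the supremum above is at most $d$. Use (3) with $J=0$, $E_0=V$ and $\alpha_0=1$. Let $g_t$ be $Q_0u_t$ plus the $\delta$-lazy copy of $(\mathrm{Id}-Q_0)u_t$.

At unit scale, this sequence has length at most $12\sqrt{n\log(1+T)}+16/\delta$. The error $g_t-u_t$ is orthogonal to $V$ and has norm at most $\delta$, so (1) gives $\operatorname{dist}(g_t,K_t)\le d\delta$. Replacing $g_t$ by $\mathcal P_{K_t}g_t$ therefore adds at most $2Td\delta$ to the length. Choose $\delta=(Td)^{-1/2}$, multiply by $8$ for the scale reduction, and let $d\downarrow d_n$.

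For the lower bound, let $0<d<d_T$, $N=\lfloor T/H\rfloor$ and $U_0=\{0\}$. Choose successively a set $S^i$ of at most $H$ points and a unit vector $\phi_i\in\mathcal H_{S^i}$ with $\operatorname{dist}(\phi_i,U_{i-1})>d$. Put $U_i=U_{i-1}+\mathcal H_{S^i}$. Let $\tilde\phi_i$ be the normalized component of $\phi_i$ orthogonal to $U_{i-1}$. These vectors are orthonormal, so the target
$$f^\circ=N^{-1/2}\sum_{i=1}^N\chi_i\tilde\phi_i,\qquad\chi_i\in\{-1,1\},$$
has norm one.

In the $i$th block of $H$ rounds, present the points of $S^i$ with losses $(z-f^\circ(x))^2$. Here and below, unused rounds repeat the last observation. The labels in block $i$ depend only on $\chi_1,\dots,\chi_i$. We may thus choose $\chi_i$ at the start of the block so that the current fit $f$ satisfies $|\langle f-f^\circ,\phi_i\rangle|\ge d/\sqrt N$. At the end of the block the fit equals $f^\circ$ on $S^i$, so this inner product vanishes. Hence $P_T\ge d\sqrt N$, while $W_T\le1$. ∎

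For Sobolev kernels, separating the scales removes the logarithm from the upper bound. A matching lower bound comes from revisiting the same inputs many times.

**Theorem 2.** *Under Assumption 2, for every $H\ge1$,*
$$R(T,H)\asymp T^{p/(2p+2r)}.$$
*The upper bound is attained with model order $O(T^{p/(p+r)})$. The lower bound holds already for the squared loss with noiseless labels from a fixed function.*

*Proof of the upper bound.* We show that for every $n\ge1$ there is an online fit of model order at most $Cn$ with
$$P_T\le C\big(\sqrt n+Tn^{-1/2-r/p}\big)W_T. \tag{8}$$
The choice $n=T^{p/(p+r)}$ then gives the claim.

If $k<\nu$, use Algorithm 1. By (1), Lemma 2(c) and (7),
$$\operatorname{dist}(\hat g_t,K_t)\le Cn^{-1/2-r/p}W_T.$$
The final projection adds at most twice the sum of these distances to the length, and at most $H$ to the model order. Lemma 3 now gives (8).

If $k\ge\nu$, work at unit scale. Keep a function $g$, initially zero, and replace it by $\mathcal P_{K_t}g$ only when $\operatorname{dist}(g,K_t)>n^{-1/2}$. By (2), applied to the update rounds alone, there are at most $n$ updates, of total length at most $\sqrt n$. Each adds at most $H$ kernel terms. Outputting $\mathcal P_{K_t}g$ in every round gives (8) with $r=0$.

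*Proof of the lower bound for $k\ge\nu$.* Let $\phi_h$ represent the functional $f\mapsto\Delta_h^kf(0)$, which involves $H$ points. Its norm satisfies
$$\|\phi_h\|^2\asymp\int_{\mathbb R^p}|2\sin(h\xi_1/2)|^{2k}(1+|\xi|^2)^{-s}\,d\xi.$$
Since $k\ge\nu$, the integral $\int|\xi_1|^{2k}(1+|\xi|^2)^{-s}d\xi$ diverges. By Fatou's lemma, $\|\phi_h\|/h^k\to\infty$ as $h\to0$.

For smooth $f$ we have $\langle\phi_h,f\rangle=O(h^k)$, and smooth functions are dense. Thus $\phi_h/\|\phi_h\|$ tends weakly to zero. It follows that $d_n=1$ for all $n$, and Theorem 1 applies.

*Proof of the lower bound for $k<\nu$.* Since $R(T,H)\ge1$, we may assume that $T$ is large. Given an integer $n$, choose a mesh size and *sites* with
$$h=c_0n^{-1/p},\qquad a_1,\dots,a_n\in[\tfrac14,\tfrac12]^p,\qquad|a_i-a_{i'}|\ge2(q+H)h\quad(i\ne i'). \tag{9}$$
Here $c_0$ is a small constant for which this is possible and $(q+H)h\le1/8$.

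Let $\psi$ be smooth, supported in the open unit ball, with $\psi(0)=1$. The target is
$$f^\circ=h^s\sum_{i=1}^n\chi_i\,\psi\big((\cdot-a_i)/h\big),\qquad\chi_i\in\{-1,1\}. \tag{10}$$
We use squared losses with labels from $f^\circ$. Lemma 2(e) gives $W_T\le\|f^\circ\|\le C$.

The *test points* of site $i$ are $a_i+lh\mathbf e$ for $0\le l\le q$. Their labels depend only on $\chi_i$. Put $\Lambda_if=\Delta_h^qf(a_i)$. Since $q>\nu$,
$$\Lambda_if^\circ=(-1)^q\chi_ih^s,\qquad|\Lambda_if|\le Ch^\nu\|f\|. \tag{11}$$

Take $n=\lfloor T^{p/(p+r)}\rfloor$. Divide time into $n$ phases, each consisting of $b=\lfloor T/(nH)\rfloor\asymp h^{-r}$ blocks of $H$ rounds. Write $f$ for the current fit. At the start of phase $i$, choose $\chi_i$ so that $|\Lambda_i(f-f^\circ)|\ge h^s$. In each block of the phase, present the $H$ consecutive test points of site $i$ on which the $k$th difference of $f-f^\circ$ is largest in absolute value at the start of the block. There are two cases.

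- At the start of some block, $|\Lambda_i(f-f^\circ)|<h^s/2$. By (11), the fit has then moved at least $ch^{s-\nu}=ch^{p/2}$ during the phase.
- Otherwise, since $\Delta_h^q=\Delta_h^{q-k}\Delta_h^k$, the selected difference has absolute value at least $2^{-q-1}h^s$ at the start of every block. It is zero at the end of the block. By Lemma 2(d), each block costs at least $ch^{s-k}=ch^{p/2+r}$. The phase again costs at least $ch^{p/2}$.

Summing over phases gives $P_T\ge cnh^{p/2}\ge c\sqrt n$. ∎

We next show that the model order in Theorem 2 is necessary, and find the cost of using less.

**Theorem 3.** *Let $\kappa$ be a Matérn kernel, let $H\ne\nu+1$, and fix $\varepsilon>0$. There is $M_0$ such that, for all $M\ge\max\{M_0,T^\varepsilon\}$,*
$$R(T,H,M)\asymp T^{p/(2p+2r)}+TM^{-1/2-r/p}.$$
*Here $M_0$ and the constants may also depend on $\varepsilon$.*

*Proof.* The upper bound is (8) with $n=\min\{T^{p/(p+r)},M/C\}$. By Theorem 2, it remains to prove the lower bound $cTM^{-1/2-r/p}$, and we may assume $T\ge H$. We construct a target from which every sparse function of moderate norm differs on some window.

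The RKHS of $\kappa$ on $\mathbb R^p$ has inner product $(f,g)=\int f\,Ag$, where $A$ is a positive multiple of the Fourier multiplier $(a^2+|\xi|^2)^s$. A finite kernel expansion on $\mathcal X$ extends to $\mathbb R^p$ by the same formula, with the same norm.

Fix an integer $\mu>p/\varepsilon$ and a nonzero smooth $\eta$ supported in the open unit ball. Define
$$\zeta=\partial_1^\mu\eta,\qquad\psi=\sum_{l=0}^k(-1)^{k-l}\binom kl\zeta(\cdot-l\mathbf e).$$
Use the sites (9) with $n=C_1M$, where the large integer $C_1$ is chosen below. For $I\subset\{1,\dots,n\}$, let $\psi_I=h^s\sum_{i\in I}\psi((\cdot-a_i)/h)$, and define $\zeta_I$ and $\eta_I$ in the same way. The target is $f^\circ=\psi_{\{1,\dots,n\}}$. By Lemma 2(e), $(f^\circ,f^\circ)\asymp1$.

Let $f$ have model order at most $M$. Let $I$ index the bumps that vanish at all the centers of $f$. At most $M$ indices are excluded, and the reproducing property gives $(f,\psi_I)=0$. With $e=f^\circ-f$, Lemma 2(e) yields
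$$\int(\Delta_h^ke)\,A\zeta_I=(e,\psi_I)=(f^\circ,f^\circ)-(f^\circ,\psi_{I^c})\ge c-C\sqrt{M/n}\ge c/2, \tag{12}$$
once $C_1$ is large enough.

Split this integral at $\mathcal X'=[0,3/4]^p$. On $\mathcal X'$ we use the bound $\|A\zeta_I\|_{L^2}\le C\|\zeta_I\|_{\mathcal W^{2s}}\le Ch^{-s}$.

The complement of $\mathcal X'$ is at distance at least $1/8$ from the support of $\eta_I$, and $A\zeta_I=h^\mu A\partial_1^\mu\eta_I$. The convolution kernel of $A\partial_1^\mu$ is an integrable function on $\{|x|\ge1/8\}$, because all sufficiently high derivatives of its symbol are integrable. By Young's inequality, the $L^2$ norm of $A\zeta_I$ outside $\mathcal X'$ is at most $Ch^\mu\|\eta_I\|_{L^2}\le Ch^\mu$. Thus (12) implies
$$c\le h^{-s}\max_{\mathcal X'}|\Delta_h^ke|+h^\mu(1+\|f\|).$$
If $\|f\|\le T$, the last term is at most $CM^{1/\varepsilon-\mu/p}$, which is below $c/2$ for $M\ge M_0$. In that case $\max_{\mathcal X'}|\Delta_h^ke|\ge ch^s/2$.

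At the start of each block, choose $x\in\mathcal X'$ maximizing $|\Delta_h^ke(x)|$ for the current fit. Present $x,x+h\mathbf e,\dots,x+kh\mathbf e$ with squared losses and labels from $f^\circ$. If some fit has norm above $T$, then $P_T>T$, which suffices. Otherwise, by Lemma 2(d) and $k\ne\nu$, every block costs at least $ch^{s-\min\{k,\nu\}}\asymp M^{-1/2-r/p}$. There are $\lfloor T/H\rfloor$ blocks, and $W_T\le C$. ∎

The loss of derivatives comes from fitting the window exactly. To see this, consider the protocol of [1]. A deterministic learner chooses any $f_t\in\mathcal H$ *before* seeing $(x_t,\ell_t)$, and has dynamic regret
$$\mathbf{Reg}_T^D=\sum_t\big(L_t(f_t)-\min L_t\big).$$

**Theorem 4.** *Suppose Assumption 2 holds and the losses are $1$-Lipschitz. Let $1\le n\le T$ be an integer.*

*(i) Playing $f_t=\hat g_{t-1}$, with $\hat g_0=0$, gives model order at most $Cn$, and*
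$$P_T\le C\sqrt n\,W_T,\qquad\mathbf{Reg}_T^D\le C\big(\sqrt n+Tn^{-s/p}\big)W_T.$$

*(ii) For every learner there are data with $W_T\le C$ on which $P_T\ge c\sqrt n$ or $\mathbf{Reg}_T^D\ge cTn^{-s/p}$.*

*Consequently, the optimal ratio of $\mathbf{Reg}_T^D+P_T$ to $W_T$ is $\asymp T^{p/(2p+2\nu)}$ for every $H$.*

*Proof.* With $u_t$ as in Lemma 3, the regret in round $t$ is at most
$$H\big(\|\hat g_{t-1}-\hat g_t\|_\infty+\|\hat g_t-u_t\|_\infty\big).$$
Part (i) follows from Lemma 3 with $l=0$.

For (ii), use the target (10), absolute losses, and $n$ phases of $\lfloor T/n\rfloor$ rounds. Choose $\chi_i$ so that $|\Lambda_i(f_t-f^\circ)|\ge h^s$ in the first round of phase $i$. In each round, present the test point of site $i$ at which $|f_t-f^\circ|$ is largest.

If $|\Lambda_i(f_t-f^\circ)|$ falls below $h^s/2$ during the phase, then (11) forces movement at least $cn^{-1/2}$. Otherwise every round of the phase has regret at least $2^{-q-1}h^s$. At least half the phases are of one kind, which proves (ii). The last claim follows by taking $n\asymp T^{p/(p+\nu)}$. ∎

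## V. Examples

**Matérn kernels.** Table II lists the optimal ratios for the usual kernels on an interval. In each case, the least model order that attains the rate is of the order of its square.

| $\nu$ | $H=1$ | $H=2$ | $H=3$ | $H\ge4$ |
|---|---|---|---|---|
| $1/2$ | $T^{1/3}$ | $T^{1/2}$ | $T^{1/2}$ | $T^{1/2}$ |
| $3/2$ | $T^{1/5}$ | $T^{1/3}$ | $T^{1/2}$ | $T^{1/2}$ |
| $5/2$ | $T^{1/7}$ | $T^{1/5}$ | $T^{1/3}$ | $T^{1/2}$ |

*Table II. The order of $R(T,H)$ for $p=1$.*

**Gaussian kernels.** For bandwidth $\sigma$, put $w(x)=e^{-|x|^2/(2\sigma^2)}$. The functions $w(x)x^\beta/(\sigma^{|\beta|}\sqrt{\beta!})$ form an orthonormal basis [18]. Let $V$ be spanned by those with $|\beta|<j$, so that $\dim V\le j^p$. For a unit function $f\perp V$, the Cauchy–Schwarz inequality gives
$$\|f/w\|_{C^k}^2\le C\sum_{|\beta|\ge j}\frac{|\beta|^{2k}}{\sigma^{2|\beta|}\beta!}\le Ce^{-2j}.$$
For $|S|\le H$, multiply the Kergin interpolant (14) of $f/w$ on $S$ by $w$. The result agrees with $f$ on $S$ and has norm at most $Ce^{-j}$. Hence $\|\Pi_Sf\|\le Ce^{-j}$, and by duality $d_{j^p}\le Ce^{-j}$. Theorem 1 with $j=\lceil\log T\rceil+2$ gives
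$$R(T,H)=O\big((\log T)^{(p+1)/2}\big)$$
for every fixed $H$. We do not claim that this logarithmic exponent is optimal.

## VI. Conclusion

We determined how much path length is lost by choosing window minimizers online in a Sobolev RKHS. The exponent depends on smoothness and window length only through $\max\{\nu-H+1,0\}$. For Matérn kernels with $H\ne\nu+1$, the model order needed to attain the optimal ratio is of the order of its square.

These results concern the functions that the learner outputs. Algorithm 1 retains the history through its work function and uses centers that need not be past inputs. We make no claim about its running time or working memory. The dependence of the constants on $H$ remains open, as does the lower bound of Theorem 3 at $H=\nu+1$.

## Appendix A: Proof of Lemma 1

By induction, $\omega_t$ is convex and $1$-Lipschitz, and $\|f\|\le\omega_{t-1}(f)\le\omega_t(f)$. The minimum defining it is attained by weak compactness. Following a shortest path and returning to the origin shows that $\omega_t(0)\le2$.

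Let $\Phi_t(v)$ be the minimum value in (3), for $\|v\|\le1$. Comparison with $f=0$ shows that $y=y_t(v)$ satisfies
$$3\|y\|+\tfrac12\|y\|^2\le\Phi_t(v)\le8.$$
Hence $\|y\|\le2$. Also $\Phi_0=0$ and $y_0=0$.

Suppose $t\ge1$ and $y\notin K_t$. Then $\omega_t(y)=\omega_{t-1}(g)+\|y-g\|$ for some $g\in K_t$ with $g\ne y$. Moving $y$ toward $g$ decreases $4\omega_t$ at rate $4$. The other terms of (3) increase at rate at most $\|y-v\|\le3$, a contradiction. Thus $y\in K_t$. Averaging gives $u_t\in K_t$ and $\|u_t\|\le2$.

The objective in (3) is $1$-strongly convex, so $\Phi_t$ is continuously differentiable with $\nabla\Phi_t=-y_t$. Put $F_i=\Phi_{t_i}-\Phi_{t_{i-1}}$. Monotonicity of $\omega_t$ and strong convexity give
$$F_i\ge\tfrac12\|y_{t_i}-y_{t_{i-1}}\|^2=\tfrac12\|\nabla F_i\|^2,\qquad\sum_iF_i\le8. \tag{13}$$
Jensen's inequality now proves (5).

For (6), fix $j$ and write $m=m_j$. On the unit ball of $E_j$, let $\bar F_i(b)$ be the average of $F_i(v)$ over the other components, with $b_j=b$. By (13) and $\alpha_j\le1$, we have $\|\nabla\bar F_i\|^2\le2\bar F_i$. Let $\theta$ be uniform on the unit sphere of $E_j$. The divergence theorem gives
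$$Q_j(u_{t_i}-u_{t_{i-1}})=-\frac1{\alpha_j}\mathbb E\nabla\bar F_i(b_j)=-\frac m{\alpha_j}\mathbb E[\bar F_i(\theta)\,\theta].$$

Put $\gamma_i=\mathbb E\bar F_i(\theta)$, so that $\sum_i\gamma_i\le8$. Terms with $\gamma_i=0$ vanish. For the others, $\varrho=\bar F_i/\gamma_i$ is a probability density on the sphere. The spherical Poincaré inequality, $\operatorname{Var}\varphi\le\mathbb E\|\nabla\varphi\|^2/(m-1)$, gives $\mathbb E\varrho^2\le1+4/(m\gamma_i)$. By Jensen's inequality,
$$\mathbb E[\varrho\log\varrho]\le\log\mathbb E\varrho^2\le\log\big(1+4/(m\gamma_i)\big).$$

For a unit vector $\phi$, we have the standard bound $\mathbb Ee^{\lambda\langle\theta,\phi\rangle}\le e^{\lambda^2/(2m)}$. The variational formula for entropy therefore yields
$$\lambda\,\mathbb E[\varrho\langle\theta,\phi\rangle]\le\mathbb E[\varrho\log\varrho]+\lambda^2/(2m).$$
Optimizing over $\lambda$ and $\phi$, we obtain
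$$\|Q_j(u_{t_i}-u_{t_{i-1}})\|\le\frac{\sqrt{2m}}{\alpha_j}\,\gamma_i\sqrt{\log\big(1+4/(m\gamma_i)\big)}.$$
The function $\gamma\mapsto\gamma\log(1+4/(m\gamma))$ is increasing and concave. By the Cauchy–Schwarz and Jensen inequalities, the sum over $i$ is at most $8\alpha_j^{-1}\sqrt{2m\log(1+N/(2m))}$. This implies (6). ∎

## Appendix B: Proof of Lemma 2

Extend $f$ to $\mathbb R^p$ with $\|f\|_{\mathcal W^s(\mathbb R^p)}\le C\|f\|$.

*(a)* The Bramble–Hilbert lemma, including its fractional form [19], states that on the unit cube the $\mathcal W^\sigma$ distance from a function to the polynomials of degree below $\sigma$ is at most a constant times its Sobolev–Slobodeckij seminorm of order $\sigma$. For $\sigma\le q+1$, interpolation reproduces these polynomials. Sobolev embedding and scaling then give
$$\sup_\Omega|\partial^\beta(f-\pi_\Omega f)|\le Ch_\Omega^{\sigma-p/2-|\beta|}\,|f|_{\sigma,\Omega},\qquad|\beta|+p/2<\sigma\le q+1.$$
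Take $\sigma=s$.

*(b)* Let $N_j(f)^2$ be the contribution of level $j$ to the sum. The squared seminorms over cubes with disjoint interiors sum to at most $C\|f\|_{\mathcal W^\sigma}^2$. The last display therefore gives $N_j(f)\le C2^{j(s-\sigma)}\|f\|_{\mathcal W^\sigma}$.

Write $f=\sum_{i\ge0}f^{(i)}$, where $f^{(i)}$ has frequencies in $2^i\le1+|\xi|<2^{i+1}$. This series converges uniformly. Put $\tau=\min\{\nu,1\}/2$, and use $\sigma=s+\tau$ for $i\le j$ and $\sigma=s-\tau$ for $i>j$. Since $N_j$ is a seminorm,
$$N_j(f)\le C\sum_i2^{-\tau|i-j|}\|f^{(i)}\|_{\mathcal W^s}.$$
Young's inequality in $\ell^2$ proves the claim.

*(c)* List $S$ as $x_0,\dots,x_k$, repeating points if necessary. By [15], [16], for every $C^k$ function $f$ the polynomial
$$x\mapsto\sum_{l=0}^k\int_{\Sigma_l}D^lf\Big(x_0+\sum_{i=1}^lt_i(x_i-x_0)\Big)[x-x_0,\dots,x-x_{l-1}]\,dt \tag{14}$$
agrees with $f$ on $S$. Here $\Sigma_l=\{t\in\mathbb R^l:t_i\ge0,\ \sum_it_i\le1\}$, and the term $l=0$ is $f(x_0)$.

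This polynomial has degree at most $k$, and its coefficients are at most $C\|f\|_{C^k}$, uniformly in $S$. Its RKHS norm is therefore at most $C\|f\|_{C^k}$. The claim follows because $\Pi_Sf$ is the interpolant of least norm.

*(d)* Use Fourier inversion, the Cauchy–Schwarz inequality, and the bound
$$\int\min\{1,|h\xi|\}^{2l}(1+|\xi|^2)^{-s}d\xi\le Ch^{2\min\{l,\nu\}},\qquad l\ne\nu.$$

*(e)* For integer $\sigma$, this follows from scaling and disjointness. The Fourier-defined Sobolev norm is log-convex in its order. Interpolating between two integers gives the upper bound for general $\sigma$. Applying log-convexity to the orders $\sigma<i<i+1$, with $i$ an integer, gives the lower bound. ∎

## Appendix C: Proof of Lemma 3

We work at unit scale. The general case follows from Section III and $D_t\le2W_T$.

**Length.** For $j\le J$, the copy $z^j$ jumps at most $N=16/\delta_j^2$ times. Since $m_j\asymp n2^{-p(J-j)}$, we have $N/m_j\le C2^{(p+2\nu+2)(J-j)}$. Applying (6) at the jump times bounds the length of $z^j$ by
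$$C(2+J-j)^{3/2}\,2^{-p(J-j)/2}\sqrt n.$$
These bounds sum to at most $C\sqrt n$. The last copy has length at most $16/\delta_{J+1}\le C\sqrt n$. Compression does not increase the total.

**Accuracy.** Fix an integer $0\le l<\nu$. The function $z_t^j-Q_ju_t$ has norm at most $\delta_j$, and for $j\ge1$ it vanishes on $G_{j-1}$. Lemma 2(a), or Sobolev embedding when $j=0$, gives
$$\|g_t-u_t\|_{C^l}\le C\sum_{j=0}^{J+1}2^{-j(\nu-l)}\delta_j\le Cn^{-1/2}2^{-J(\nu-l)}=Cn^{-(s-l)/p}.$$

Let $e=\mathcal P_{\mathcal C}g_t=g_t-\hat g_t$. Since $0\in\mathcal C$, we have $\|e\|\le\|g_t\|\le2+\sum_j\delta_j\le C$.

Given $x\in\mathcal X$, choose nested cubes $\Omega_J\supset\dots\supset\Omega_{J'}$ of the indicated levels that contain $x$. Then $\pi_{\Omega_J}e=0$. By (4), the polynomial $\pi_{\Omega_{j+1}}e-\pi_{\Omega_j}e$ is at most $n^{-1/2}2^{-j\nu}$ in absolute value at the nodes of $\Omega_{j+1}$. By scaling, its derivatives of order at most $l$ are bounded by $Cn^{-1/2}2^{-j(\nu-l)}$ on that cube. Telescoping, and applying Lemma 2(a) at level $J'$, gives
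$$\|e\|_{C^l}\le Cn^{-1/2}2^{-J(\nu-l)}+C2^{-J'(\nu-l)}\le Cn^{-(s-l)/p}.$$
Together with the bound on $g_t-u_t$, this proves (7).

**Model order.** The set $\mathcal C$ is defined by finitely many linear constraints, and $\hat g_t$ lies in its normal cone at $e$. Hence $\hat g_t$ is an element of $\mathcal H_{G_J}$ plus a combination of the representers of those constraints (4) that hold with equality.

Each cube carries a bounded number of constraints. By Lemma 2(b), at most $Cn\|e\|^2\le Cn$ of them hold with equality. Each representer uses at most $(q+1)^p+1$ kernel sections, and $|G_J|\le Cn$. The model order is therefore at most $Cn$. ∎
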